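# The Worst-Case Strength of Hyperstar Inequalities for General Binary Integer Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how closely the hyperstar inequalities of a binary integer program, taken together, are guaranteed to approximate its integer hull. Objective values are measured from the optimum over the unit cube, which gives the usual integrality gap on covering problems. For every feasible program with $n$ variables the gap is at most $\sqrt{n/2}+3/2$, and on some knapsack problems it is at least $(1-o(1))\sqrt{n/2}$. Hyperstars with $o(n)$ hub vertices leave a worst-case gap of $(1+o(1))n/4$. When the blades may carry $d\ge1$ different coefficients, the worst-case gap is found up to a factor $1+o(1)$, uniformly in $d$. It is asymptotic to $(n/(d+1)!)^{1/(d+1)}$ for fixed $d$, and guaranteeing a gap of 2 takes $(0.7959\ldots+o(1))\ln n$ different coefficients.

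**Keywords**—Hyperstars, Conflict hypergraphs, Integrality gap, Knapsack problem, Polyhedral theory

## 1. INTRODUCTION

Consider a general binary integer program (GBIP) that maximizes $c^Tx$ over a nonempty set $P=\{x\in\{0,1\}^n: Ax\le b\}$. A relaxation is a set $Q$ with $P\subseteq Q\subseteq[0,1]^n$. The *loss* of a point $x$ is

$$\ell_c(x)=\sum_{i=1}^n\max(c_i,0)-c^Tx ,$$

and the *gap* of $Q$ is the least $g\ge 1$ such that $\min_P\ell_c\le g\min_Q\ell_c$ for all $c$. This measure is unchanged when variables are complemented. In project allocation, the loss is the benefit of the rejected projects. In a minimum cost covering problem it is the cost, so the ratio is the ordinary integrality gap. Comparing classes of inequalities by such ratios follows Goemans (1995).

Hooker and Easton (2007) derived valid inequalities for any GBIP from hyperstars of its conflict hypergraph. They studied the faces that these inequalities define and tested them one cut at a time. Hyperstars extend the $(1,k)$-configurations of Padberg (1980), whose separation is *NP*-complete (Del Pia et al. (2022)). A single hyperstar expresses a cardinality rule in the sense of Yan and Hooker (1999). The strength of the whole family appears not to have been studied. How much of an arbitrary integer hull do the hyperstars recover, and how much more is recovered if the blades may have several different coefficients?

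The closest polyhedral work concerns the minimum knapsack problem. Knapsack cover inequalities, which may have many different coefficients, give a gap of 2 (Carr et al. (2000)). Faenza et al. (2018) proved that inequalities of any fixed pitch leave a gap of $\Omega(\sqrt n)$. Bienstock and Zuckerberg (2018) approximately separate the inequalities with coefficients in $\{0,\dots,p\}$ for fixed $p$. Hyperstars have unbounded pitch and unbounded coefficients, so these results neither bound their gap from below nor give a guarantee for a general GBIP.

This paper shows that the worst-case gap of hyperstars is asymptotic to $\sqrt{n/2}$. With $d\ge1$ blade coefficients, it is asymptotic to the root $\gamma_d(n)$ of

$$\mathbb E\big[\gamma^{-N}\big]=1/n,$$

where $N$ is the number of independent uniform $[0,1]$ variables needed for their sum to exceed $d$. The upper bounds hold for every GBIP. The lower bounds hold for one knapsack problem, for all $d$ at once, even when its linear relaxation is imposed.

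The number $\gamma_d(n)$ is not new. Zhang (2026), in work on sampling, showed that it is the value of a game in which a bidder has $d+1$ bids to reach an unknown threshold in $[1,n]$ and pays only the winning bid. He also found its asymptotics. The facts needed about this game are reproved below. The contribution here is that the polyhedral problem has the same asymptotic value. This is not automatic, since the coefficients of a valid inequality are not confined to a range of ratio $n$, and cuts need not arise by rounding coefficients. Indeed, for $d=0$ the game has value $n$, while the gap is about $n/4$.

Section 2 defines the relaxations and treats small hubs. Section 3 proves the upper bounds, and Section 4 constructs the knapsack problem that matches them. Section 5 lists some remaining questions.

## 2. HYPERSTAR RELAXATIONS

The conflict hypergraph $H_k$ has vertices $i$ and $\bar i$ for each variable. Put $y_i=1-x_i$ and $y_{\bar i}=x_i$, and write $y(S)=\sum_{v\in S}y_v$. Every vertex set considered contains at most one of $i$ and $\bar i$. A set $e$ of $k$ vertices is an edge of $H_k$ exactly when $y(e)\ge1$ is valid for $P$.

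A hyperstar in $H_k$ consists of a hub $L$ and a disjoint set $B$ of blades, with $|L|<k\le|L|+|B|$, such that every $k$-subset of $L\cup B$ containing $L$ is an edge. Put $q=|L|+|B|-k+1$. Then $1\le q\le|B|$, and the condition says that every point of $P$ with $y(L)=0$ has $y(B)\ge q$. The inequality in Lemma 3.1 of Hooker and Easton (2007) becomes

$$q\,y(L)+y(B)\ge q. \tag{1}$$

Hyperstars are taken from every $H_k$ and need not be induced. The hub is allowed to be empty, so that single edges and hypercliques are included.

Lemma 3.3 of the same paper replaces the hub coefficients by certain numbers that are at least $|B|/2$. To include these cuts, call any valid inequality

$$\sum_{v\in L}\mu_vy_v+y(B)\ge q,\qquad 1\le q\le |B|,\quad \mu_v\ge|B|/2, \tag{2}$$

a *strengthened* hyperstar inequality.

Any valid inequality that cuts off part of the cube can be written as $w\cdot y\ge1$, with positive weights on some vertex set $W$. Lowering weights that exceed 1 to 1 preserves validity. Call the result, with $0<w_v\le1$, a *standard* inequality. A relaxation has gap at most $g$ if and only if it satisfies $w\cdot y\ge1/g$ for every valid standard inequality.

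A *$d$-tier inequality* is a valid standard inequality with at most $d$ different coefficients below 1. Its hub is the set of vertices with coefficient 1. Every valid inequality whose nonzero coefficients have at most $d$ absolute values is implied, on the cube, by a $d$-tier inequality. Let $Q_d$ be the set of points of $[0,1]^n$ that satisfy all $d$-tier inequalities. Let $G_d(n)$ be the largest gap of $Q_d$ over all GBIPs with at most $n$ variables.

**Lemma 2.1.** *$Q_1$ is the set of points of $[0,1]^n$ that satisfy all hyperstar inequalities.*

**Proof.** Dividing (1) by $q$ gives a 1-tier inequality. Conversely, let $y(L)+\alpha y(B)\ge1$ be valid with $0<\alpha<1$, and put $q=\lceil1/\alpha\rceil$. Every point of $P$ with $y(L)=0$ has $y(B)\ge q$. If $q\le|B|$, then $L$ and $B$ form a hyperstar whose inequality implies the given one. Otherwise $L$ is an edge, and $y(L)\ge1$ implies it. ∎

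When $P$ is a knapsack set, barred vertices can be ignored. Setting $x_i=0$ preserves feasibility and makes $y_{\bar i}=0$. Hence deleting the barred terms of a valid inequality with nonnegative coefficients in $y$ leaves a valid inequality that implies the original.

**Example 2.2.** Let $P$ be the knapsack set $y(S)+y(C)/t\ge1$, where $S$ and $C$ are disjoint, $|S|=l+1$ and $|C|=2t-1$. Consider a valid inequality (1) with unbarred vertices and $|L|\le l$. Some $v\in S$ lies outside $L$. The solution in which only $y_v$ equals 1 forces $q=1$. Also, $L\cup B$ contains at least $t$ members of $C$, since any $t$ members of $C$ form a solution.

The point with $y=0$ on $S$ and $y=1/t$ on $C$ therefore satisfies every hyperstar inequality with at most $l$ hub vertices. It has $y(S)+y(C)/t<2/t$, so these inequalities leave a gap greater than $t/2=(n-l)/4$.

In the worst case, then, small hubs add asymptotically nothing to the edges.

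**Theorem 2.3.** *If $l=o(n)$, the hyperstar inequalities with at most $l$ hub vertices have worst-case gap $(1+o(1))n/4$. Also, $G_0(n)=(1+o(1))n/4$.*

**Proof.** Example 2.2 gives the lower bounds. For the upper bounds, let $n>16$, let $w\cdot y\ge1$ be valid, and take a point of $Q_0$ with $w\cdot y\le4/n$. Put

$$\epsilon=2/\sqrt n,\qquad S_0=\{v\in W:y_v\ge\epsilon\},\qquad L_0=\{v\in W\setminus S_0:w_v\ge\epsilon\}.$$

Then $w(S_0)\le\epsilon$ and $y(L_0)\le\epsilon$. Order the other vertices of $W$ by decreasing $y_v/w_v$. Let $S_1$ be the longest initial segment with $w(S_1)<1-\epsilon$, and let $L_1$ be the rest.

Since $w(S_0\cup S_1)<1$, the set $L_0\cup L_1$ is an edge. Thus $y(L_1)\ge1-\epsilon$. In particular $L_1$ is nonempty, and so $w(S_1)\ge1-2\epsilon$. Let $\tau>0$ be the ratio $y_v/w_v$ of the first vertex of $L_1$. The Cauchy–Schwarz inequality gives

$$w\cdot y\ge\frac{\tau\,w(S_1)^2}{|S_1|}+\frac{y(L_1)^2}{\tau|L_1|}\ge\frac{2(1-2\epsilon)^2}{\sqrt{|S_1||L_1|}}\ge\frac{4(1-2\epsilon)^2}{n}.\qquad∎$$

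## 3. GUARANTEES FOR EVERY BINARY INTEGER PROGRAM

A *$d$-scale* is a set $\Theta\subset(0,1]$ consisting of 1 and at most $d$ other numbers. For $0<a\le1$, let $\lceil a\rceil_\Theta$ be the least member of $\Theta$ that is at least $a$. The first lemma rounds a knapsack cover inequality of Carr et al. (2000) to a scale.

**Lemma 3.1.** *Let $w\cdot y\ge1$ be a valid standard inequality, let $\Theta$ be a $d$-scale and let $\eta\ge0$. Every point of $Q_d$ satisfies*

$$\sum_{v:\,w_v>\eta}\lceil w_v\rceil_\Theta\,y_v\ \ge\ 1-\sum_{v:\,w_v\le\eta}w_v .$$

**Proof.** Call the right side $\rho$, and assume $\rho>0$. Every point of $P$ satisfies $\sum_{w_v>\eta}w_vy_v\ge\rho$. Hence

$$\sum_{v:\,w_v>\eta}\min\big(1,\lceil w_v\rceil_\Theta/\rho\big)\,y_v\ge1$$

is valid. Since $\rho\le 1$, it is a $d$-tier inequality. Multiply it by $\rho$. ∎

The next lemma averages these inequalities while the scale and the cutoff $\eta$ move together. The *pitch* of a standard inequality is the least $\pi$ such that its $\pi$ smallest weights sum to at least 1 (see Bienstock and Zuckerberg (2018)). A valid standard inequality has pitch at most $n$.

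**Lemma 3.2.** *For $0\le t\le T$, let $\Theta_t$ be a $d$-scale whose members depend measurably on $t$. Let $\eta(t)$ be continuous and strictly increasing, with $\eta(0)=0$. Suppose that*

$$\int_{\{t:\ \eta(t)<a\}}\lceil a\rceil_{\Theta_t}\,dt\le ga\qquad\text{for all }0<a\le1. \tag{3}$$

*If $w\cdot y\ge1$ is a valid standard inequality of pitch $\pi$, then every point of $Q_d$ satisfies*

$$g\,(w\cdot y)\ge T-\pi\max_{0\le t\le T}\eta(t)(T-t).$$

**Proof.** Let $I$ consist of $\pi$ vertices of smallest weight. Lemma 3.1 implies

$$\sum_{v:\,w_v>\eta(t)}\lceil w_v\rceil_{\Theta_t}\,y_v\ge1-\sum_{v\in I:\ w_v\le\eta(t)}w_v .$$

Indeed, if a vertex outside $I$ has weight at most $\eta(t)$, then so does every vertex of $I$, and the right side is nonpositive.

Integrate over $t$. By (3), the left side gives at most $g\,(w\cdot y)$. On the right, a vertex of $I$ with $w_v=\eta(t_v)$ subtracts $\eta(t_v)(T-t_v)$, and a vertex with $w_v>\eta(T)$ subtracts nothing. ∎

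**Theorem 3.3.** *Let $w\cdot y\ge1$ be a valid standard inequality of pitch $\pi$ for a GBIP. Every point of $[0,1]^n$ that satisfies all hyperstar inequalities has*

$$w\cdot y\ge\frac1{\sqrt{\pi/2}+3/2}.$$

*In particular, $G_1(n)\le\sqrt{n/2}+3/2$.*

**Proof.** Put

$$h=1+\tfrac23\sqrt{\pi/2},\qquad T=\frac1h,\qquad\delta=\frac1{2h(h-1)}.$$

Let $\Theta_t=\{\min(1,\delta+t),1\}$ and $\eta(t)=\delta t+t^2/2$. Then $\eta'(t)=\delta+t$ and $\eta(T)=\delta$. Condition (3) holds with $g=1$, by the following two cases.

*Case 1.* Let $a\le\delta$, so that $a=\eta(t_a)$ for some $t_a$. The integral is at most $\int_0^{t_a}(\delta+t)\,dt=a$.

*Case 2.* Let $a>\delta$. The values of $t$ with $\delta+t<a$ contribute at most $a-\delta$. The others contribute at most $\int_0^T(\delta+t)\,dt=\delta$.

Now $\eta(t)(T-t)\le\delta T^2/4+2T^3/27$ and $\pi=\frac92(h-1)^2$. Lemmas 2.1 and 3.2 give

$$w\cdot y\ge\frac1h\left(1-\frac{9(h-1)}{16h^2}-\frac{(h-1)^2}{3h^2}\right)=\frac1h\left(1-\frac{(h-1)(h+11/16)}{3h^2}\right)\ge\frac2{3h}.$$

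Finally, $3h/2=\sqrt{\pi/2}+3/2$. ∎

For a given $w$, this proof uses few hyperstars. As $t$ grows, a vertex can only pass from the hub to the blades and then out of the inequality. At most $2n+1$ pairs $(L,B)$ occur, and each is needed only with its largest $q$. They can be listed after sorting $w$.

A cardinality constraint removes the dependence on $n$.

**Corollary 3.4.** *If every $x\in P$ has $\sum_ix_i\le r$, then $\min_P\ell_c\le(\sqrt{r/2}+2)\min_{Q_1}\ell_c$ for all $c\ge0$.*

**Proof.** Put $s=\sqrt{r/2}$ and $g=s+2$. Let $w\cdot y\ge1$ be valid with unbarred vertices, take a point of $Q_1$, and let $S=\{i\in W:y_i\ge1/g\}$. If $w(S)\ge1$, then $w\cdot y\ge1/g$. Assume $w(S)<1$.

The constraint $\sum_ix_i\le r$ is trivial or follows from a 1-tier inequality, so the point satisfies it. Hence $n'=|W\setminus S|\le rg/(g-1)$, which gives $\sqrt{n'/2}\le s+1/2$. Applying Theorem 3.3 to the valid inequality $\sum_{W\setminus S}w_iy_i\ge1-w(S)$ shows that the point has $\sum_{W\setminus S}w_iy_i\ge(1-w(S))/g$. The vertices in $S$ add at least $w(S)/g$. ∎

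Several tiers require a better family of scales. Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$. For real $s$ and $g\ge1$, define

$$N(s)=\min\{j\ge0:U_1+\dots+U_j>s\},\qquad\phi_g(s)=\mathbb E\big[g^{-N(s)}\big].$$

Then $\phi_g(s)=1$ for $s<0$. Conditioning on $U_1$ gives

$$g\,\phi_g(s)=\int_{s-1}^s\phi_g(u)\,du\qquad(s\ge0). \tag{4}$$

Thus $\phi_g$ is positive, continuous and nonincreasing on $[0,\infty)$, with $\phi_g(0)=1/g$.

From now on $d\ge1$ and $D=d+1$. Since $N(d)\ge D$, the value $\phi_g(d)$ decreases continuously and strictly from 1 to 0 as $g$ increases. For real $z\ge1$, let $\gamma_d(z)$ be the unique $g\ge1$ with $\phi_g(d)=1/z$. This is the bidding constant of Zhang (2026).

**Lemma 3.5.** *The function $\gamma_d$ has the following properties.*

1. *If $K\ge1$, then $\gamma_d(z)\le\gamma_d(Kz)\le K^{1/D}\gamma_d(z)$. In particular, $\gamma_d(n)\le\sqrt n$.*
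2. *For fixed $d$, $\gamma_d(n)=(1+o(1))(n/D!)^{1/D}$.*
3. *For $n>1$, $\gamma_d(n)=(e^\lambda-1)/\lambda$ for some $\lambda$ with $(\ln n)/D\le\lambda\le(\ln n)/d$.*

**Proof.** The first statement follows from $N(d)\ge D$ and $\gamma_d(1)=1$. For the second, $\Pr(N(d)=D)=1/D!$, so

$$g^{-D}/D!\le\phi_g(d)\le g^{-D}/D!+g^{-D-1}.$$

For the third, put $g=\gamma_d(n)>1$ and choose $\lambda>0$ with $g=(e^\lambda-1)/\lambda=\mathbb Ee^{\lambda U_1}$. The martingale $e^{\lambda(U_1+\dots+U_j)}g^{-j}$ has mean 1 and is bounded up to time $N(d)$. At that time the sum lies in $(d,D]$. Optional stopping gives $e^{\lambda d}/n\le1\le e^{\lambda D}/n$. ∎

**Theorem 3.6.** *As $n\to\infty$, $G_d(n)\le(1+o(1))\gamma_d(n)$ uniformly in $d\ge1$.*

**Proof.** Fix $g>1$ and write $\phi=\phi_g$. For $0\le t\le1$, let

$$\Theta_t=\{1,\phi(1-t),\dots,\phi(d-t)\},\qquad\eta(t)=\frac1g\int_0^t\phi(d-u)\,du .$$

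By (4), $\eta(1)=\phi(d)$. Condition (3) is checked in three cases.

*Case 1.* Let $a\le\phi(d)$, so that $a=\eta(t_a)$. Since $\lceil a\rceil_{\Theta_t}\le\phi(d-t)$, the integral is at most $g\eta(t_a)=ga$.

*Case 2.* Let $\phi(d)<a\le1/g$, so that $a=\phi(s)$ with $0\le s<d$. For $0<t\le1$, put $j=\lfloor s+t\rfloor\in\{0,\dots,d\}$. Then $\phi(j-t)$ belongs to $\Theta_t$ and is at least $a$. When $t$ is uniform, $j-t$ is uniform on $(s-1,s]$. By (4), the integral is at most $g\phi(s)=ga$.

*Case 3.* Let $a>1/g$. The integral is at most $1<ga$.

By Lemma 3.2, every valid standard inequality satisfies

$$g\,(w\cdot y)\ge1-n\max_{0\le t\le 1}\eta(t)(1-t)\qquad\text{on }Q_d. \tag{5}$$

First choose $g=\gamma_d(Dn)$. Then $n\eta(t)\le1/D$, so (5) and Lemma 3.5 give

$$G_d(n)\le\frac Dd\,D^{1/D}\gamma_d(n).$$

The factor in front of $\gamma_d(n)$ tends to 1 as $d\to\infty$. It therefore remains to prove the theorem for each fixed $d$.

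For $0\le u\le1$, one has $N(d-u)\ge d$, with equality with probability $u^d/d!$. Hence $\phi(d-u)\le g^{-d}u^d/d!+g^{-d-1}$, and

$$\eta(t)\le g^{-D}t^D/D!+g^{-D-1}.$$

Now choose $g=\frac D{D+1}(n/D!)^{1/D}$, which exceeds 1 for large $n$. Since $t^D(1-t)\le D^D/(D+1)^{D+1}$, the right side of (5) is at least $D/(D+1)-o(1)$. Therefore $G_d(n)\le(1+o(1))(n/D!)^{1/D}$, and Lemma 3.5 completes the proof. ∎

## 4. A WORST-CASE KNAPSACK PROBLEM

The lower bound rests on two facts. No random scale rounds better than $\gamma_d$ allows, and on a suitable knapsack set every $d$-tier inequality behaves like a scale. The first fact is the lower bound in the bidding game of Zhang (2026). A proof is included for completeness.

**Lemma 4.1.** *Let $g\ge1$ and $0<\delta\le1$. Let $\Theta$ be a random $d$-scale with finitely many outcomes. If $\mathbb E\lceil a\rceil_\Theta\le ga$ for all $a\in[\delta,1]$, then $g\ge\gamma_d(1/\delta)$.*

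**Proof.** Let $f(t)=\mathbb E|\Theta\cap[t,1)|$. For $a<t<1$, the union bound gives

$$\Pr(\lceil a\rceil_\Theta\ge t)=\Pr(\Theta\cap[a,t)=\emptyset)\ge1-f(a)+f(t).$$

Put $\psi(s)=1$ for $s<0$, and $\psi(s)=\inf\{t\in[\delta,1]:f(t)\le s\}$ for $s\ge0$. This function is nonincreasing, and $\psi(d)=\delta$.

Fix $s\ge0$ and $a\in[\delta,1]$ with $f(a)\le s$. For $a<t<1$, the condition $\psi(u)>t$ implies $u<f(t)$. Hence the set $\{u\in[s-1,s]:\psi(u)>t\}$ has measure at most

$$\max(0,1-s+f(t))\le\Pr(\lceil a\rceil_\Theta\ge t).$$

For $t\le a$ the probability is 1, so it again bounds the measure. Integrating over $t\in(0,1)$ gives $\int_{s-1}^s\psi\le\mathbb E\lceil a\rceil_\Theta\le ga$. Taking the infimum over $a$ yields

$$g\,\psi(s)\ge\int_{s-1}^s\psi(u)\,du\qquad(s\ge0).$$

Induction on $j$ now shows that $\psi(s)\ge\mathbb E[g^{-N(s)};\,N(s)\le j]$ for every $s$. Letting $j\to\infty$ gives $\delta=\psi(d)\ge\phi_g(d)$. ∎

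To build the knapsack set, fix an integer $M\ge8$, put $\epsilon=1/M$, and let $n$ be large in terms of $M$. Let $\kappa$ be the largest number of the form $M2^b$, with $b$ an integer, that is at most $n/(2M^3)$. Let $R$ be the largest multiple of $M$ with $(1+\epsilon)R\le(1-\epsilon)n$. Then

$$\frac n{4M^3}<\kappa\le\frac n{2M^3},\qquad(1-3\epsilon)n\le R\le n,\qquad\kappa\le\frac{\epsilon R}4. \tag{6}$$

Let $J$ be the set of numbers $i2^b<\kappa$, where $i$ and $b$ are integers with $M\le i<2M$ and $b\ge0$. The items fall into the following classes.

- For each $j\in J$, the class $C_j$ has $Mj$ items of weight $1/j$.
- The class $C_0$ has $(1+\epsilon)R$ items of weight $1/R$.

The classes $C_j$ with $j\in J$ hold fewer than $2M^2\kappa\le\epsilon n$ items, so there are fewer than $n$ items in all. Write $w$ for the weight vector, and let $Y$ be the set of binary vectors $y$ with $w\cdot y\ge1$.

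Let $\mathcal A_d$ be the set of vectors $\alpha$ with entries in $[0,1]$, taking at most $d$ different values in $(0,1)$, for which $\alpha\cdot y\ge1$ is valid for $Y$. This set is nonempty and compact.

**Lemma 4.2.** *Let $\alpha\in\mathcal A_d$, and let $m_j$ be the mean of $\alpha$ over $C_j$. There is a $d$-scale $\Theta$ such that*

$$\min\Theta\le(1+\epsilon)m_0\qquad\text{and}\qquad\lceil1/j\rceil_\Theta\le\frac{m_j}{1-\epsilon}\quad\text{for all }j\in J.$$

**Proof.** Let $Z$ be the set of items of $C_0$ with coefficient 0. Validity forces $|Z|<R$. Put $\rho=1-|Z|/R$ and $\sigma=\min(1,\rho+\epsilon)$. Let $\theta$ be the least positive entry of $\alpha$, and define

$$\Theta=\{1,\sigma\theta\}\cup\{\sigma\alpha_i:0<\alpha_i<1\}.$$

If $\theta<1$, then $\sigma\theta$ already belongs to the second set. If $\theta=1$, the second set is empty. Since $d\ge1$, $\Theta$ is a $d$-scale in both cases.

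Exactly $(\rho+\epsilon)R$ items of $C_0$ have a positive coefficient. Thus $(1+\epsilon)m_0\ge(\rho+\epsilon)\theta\ge\min\Theta$.

Now let $j\in J$, and let $\beta$ be the $j$-th smallest coefficient on $C_j$. Then $m_j\ge(1-\epsilon)\beta$. The set $Z$, together with $\lceil\rho j\rceil$ items of $C_j$ of smallest coefficient, is a solution. Hence $\lceil\rho j\rceil\beta\ge1$. Since $j\ge M$, one has $\lceil\rho j\rceil\le\sigma j$, and so $\sigma\beta\ge1/j$.

If $\beta<1$, then $\sigma\beta\in\Theta$ and $\lceil1/j\rceil_\Theta\le\beta$. If $\beta=1$, the same bound is trivial. ∎

**Theorem 4.3.** *For every $\xi>0$ and all sufficiently large $n$, there is a knapsack problem with at most $n$ variables that has the following property. For every $d\ge1$, the intersection of $Q_d$ with its linear relaxation has gap at least $(1-\xi)\gamma_d(n)$. For $d=1$, this remains true when all strengthened hyperstar inequalities are added.*

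**Proof.** Add one variable to the construction above, and consider the problem

$$\max\ x_0+w\cdot x\qquad\text{subject to}\qquad nx_0+w\cdot x\le n-1+\sum_iw_i .$$

In terms of $y$, the loss is $y_0+w\cdot y$ and the constraint is $ny_0+w\cdot y\ge1$. The least loss of a binary solution is 1. The proof finds a fractional point of small loss in four steps.

*Step 1: Duality.* Let $g$ be the least number such that some vector in $\operatorname{conv}(\mathcal A_d)$ is componentwise at most $gw$. Since $Y$ has a point with $w\cdot y=1$, one has $g\ge1$. The minimax theorem, applied to $\operatorname{conv}(\mathcal A_d)$ and the simplex $\{y\ge0:w\cdot y=1\}$, gives a vector $y^*\ge0$ with

$$w\cdot y^*=1/g\qquad\text{and}\qquad\alpha\cdot y^*\ge1\quad\text{for all }\alpha\in\mathcal A_d .$$

The truncation $\hat y=\min(y^*,1)$ also satisfies all these inequalities. To see this, let $S=\{i:y_i^*\ge1\}$ and $\alpha\in\mathcal A_d$. There is nothing to prove if $\alpha(S)\ge1$. Otherwise the vector with entries 0 on $S$ and $\min(1,\alpha_i/(1-\alpha(S)))$ off $S$ belongs to $\mathcal A_d$. Hence $\sum_{i\notin S}\alpha_iy_i^*\ge1-\alpha(S)$, which gives $\alpha\cdot\hat y\ge1$.

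*Step 2: A lower bound on $g$.* There is a random $\alpha\in\mathcal A_d$, with finitely many outcomes, such that $\mathbb E\alpha\le gw$. Apply Lemma 4.2 to each outcome to obtain a random $d$-scale $\Theta$. Put $g'=g(1+\epsilon)/(1-\epsilon)$.

Consecutive members of $J\cup\{\kappa\}$ have ratio at most $1+\epsilon$. So for each $a\in[1/\kappa,1/M]$ there is a $j\in J$ with $a\le1/j\le(1+\epsilon)a$. It follows that

$$\mathbb E\lceil a\rceil_\Theta\le g'a\quad\text{for }\frac1\kappa\le a\le\frac1M,\qquad\text{and}\qquad\mathbb E\min\Theta\le\frac{g'}R. \tag{7}$$

These estimates are used in two ways. First, replace each $\theta\in\Theta$ by $\min(1,M\theta)$. By (7), the new scale satisfies the hypothesis of Lemma 4.1 on $[M/\kappa,1]$ with constant $g'$. By (6) and Lemma 3.5,

$$g'\ge\gamma_d(\kappa/M)\ge(4M^4)^{-1/D}\gamma_d(n). \tag{8}$$

Second, return to $\Theta$ and replace each $\theta$ by $\max(\theta,1/\kappa)$. The expected rounding of $a$ in this scale is bounded as follows.

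- For $1/R\le a\le1/\kappa$, it is at most $\mathbb E\min\Theta+1/\kappa\le(g'+R/\kappa)a$.
- For $1/\kappa\le a\le1/M$, it is still at most $g'a$.
- For $a\ge1/M$, it is at most $1\le Ma$.

Since $R/\kappa\le4M^3$, Lemmas 4.1 and 3.5 give

$$g'+4M^3\ge\gamma_d(R)\ge(1-3\epsilon)\gamma_d(n). \tag{9}$$

Choose $d_0$, depending only on $M$, so that the factor in (8) is at least $1-4\epsilon$ for $d>d_0$. For each $d\le d_0$, $\gamma_d(n)\to\infty$, so (9) gives $g'\ge(1-4\epsilon)\gamma_d(n)$ for large $n$. Thus, for all large $n$ and all $d\ge 1$,

$$g\ge(1-6\epsilon)\gamma_d(n).$$

*Step 3: The fractional point.* Let $j^*=\max J$, so that $\kappa/2\le j^*<\kappa$. Starting from $\hat y$, raise each coordinate in $C_0\cup C_{j^*}$ to at least $4/j^*$, and set $y_0=1/n$. The resulting point lies in the cube and satisfies the linear relaxation.

Take any $d$-tier inequality of the knapsack problem, and delete its barred terms and its $y_0$ term. What remains is a member of $\mathcal A_d$, which the point satisfies. Hence the point lies in $Q_d$.

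The classes $C_0$ and $C_{j^*}$ have total weight $M+1+\epsilon$. The loss of the point is therefore at most $1/g+O_M(1/n)$. Since $\gamma_d(n)\le\sqrt n$, the gap is at least $(1-7\epsilon)\gamma_d(n)$ for large $n$. Choosing $M\ge7/\xi$ proves the first assertion.

*Step 4: Strengthened hyperstars.* Let $d=1$. Deleting the barred terms and the $y_0$ term of (2) leaves an inequality

$$\sum_{v\in L}\mu_vy_v+y(B)\ge q$$

that is valid for $Y$ and has $\mu_v\ge\max(|B|,q)/2$. If $|B|\ge2q$, it follows from the inequality $y(L)+y(B)/q\ge1$, whose coefficient vector belongs to $\mathcal A_1$. So assume $q>|B|/2$. Since $\mu_v\ge q/2$, it suffices to show that the point has $y(L)\ge2$.

*Case 1.* Let $|L\cap C_0|\ge\epsilon R/2$. By (6), $y(L)\ge(\epsilon R/2)(4/j^*)\ge8$.

*Case 2.* Let $|L\cap C_0|<\epsilon R/2$. Fewer than $R$ items of $C_0$ lie outside $L\cup B$, since otherwise they would form a solution with left side 0. Hence $|B|>\epsilon R/2$, and so $q>\epsilon R/4>j^*$. Any $j^*$ items of $C_{j^*}$ outside $L$ would then form a solution with left side less than $q$. Therefore $L$ contains more than $(M-1)j^*$ items of $C_{j^*}$, and $y(L)\ge4(M-1)$. ∎

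The upper and lower bounds now combine.

**Theorem 4.4.** *As $n\to\infty$, $G_d(n)=(1+o(1))\gamma_d(n)$ uniformly in $d\ge1$. In particular:*

1. *The worst-case gap of the hyperstar inequalities is $(1+o(1))\sqrt{n/2}$.*
2. *For fixed $d\ge1$, $G_d(n)=(1+o(1))\big(n/(d+1)!\big)^{1/(d+1)}$.*
3. *If $d/\ln n\to a\in(0,\infty)$, then $G_d(n)\to a(e^{1/a}-1)$.*
4. *For fixed $g>1$, the least $d$ with $G_d(n)\le g$ is $(1+o(1))(\ln n)/\lambda$, where $\lambda>0$ solves $e^\lambda-1=g\lambda$.*

*The same statements hold when the worst case is restricted to knapsack problems and the linear relaxation is imposed.*

**Proof.** The uniform estimate follows from Theorems 3.6 and 4.3. Statements 1–3 follow from Lemmas 2.1 and 3.5. Statement 4 follows from statement 3, because $G_d(n)$ is nonincreasing in $d$ and $a(e^{1/a}-1)$ is continuous and strictly decreasing in $a$. ∎

For $g=2$, one has $1/\lambda=0.7959\ldots$. Thus any class of valid inequalities that matches the factor 2 of knapsack cover inequalities on every minimum knapsack problem must contain inequalities with at least $(0.7959\ldots-o(1))\ln n$ different coefficients. Conversely, $(0.7959\ldots+o(1))\ln n$ tiers give a gap of 2 for every GBIP.

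## 5. CONCLUSION AND FUTURE RESEARCH

In the worst case, the edges of the conflict hypergraph leave a gap of about $n/4$, and hyperstars reduce it to about $\sqrt{n/2}$. The improvement requires large hubs, and the strengthened hub coefficients of Hooker and Easton (2007) do not change the leading constant. Further blade coefficients improve the guarantee at the rate given by $\gamma_d(n)$.

These results concern the strength of complete relaxations. They give no algorithm for separating hyperstar inequalities, and the lower bound does not cover inequalities obtained from hyperstars by arbitrary lifting.

Two further questions arise. The first is the second-order term of $G_1(n)$, which Theorem 3.3 bounds from above by $3/2$. The second concerns set covering problems with at most $k$ variables in each row, where the edges already give a gap of at most $k$. It is not settled here whether the hyperstars of all the conflict hypergraphs guarantee a smaller gap that depends only on $k$.
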